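# Few-Shot Adaptation Plateaus Between log D and D Samples: Localization for Sources with a Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A few target examples can recalibrate a low-dimensional factor of a pretrained generative model when that factor is known. We determine what they can do when it is unknown. The source is any whitened law on $\mathbb R^D$ with Poincaré constant $K$. The target reweights it by a Lipschitz function, bounded above and away from zero, of an unknown $r$-dimensional linear factor. Neither independence nor sparsity is assumed. We prove that the source determines a catalogue of $D^{\mathrm{poly}(K,r,1/\varepsilon)}$ subspaces of dimension at most $r$ such that every linear factor is, up to $\varepsilon$, its component in one of them plus independent Gaussian noise. For fixed parameters, a learner confined to this catalogue needs $O(\log D)$ target samples. No learner with $cD$ samples has smaller worst-case KL error, up to slack $\varepsilon$ in the error and in the prescribed source law of the factor. The minimax learning curve is therefore asymptotically flat between $\log D$ and $D$. Both endpoints are sharp, and the statement fails without the Poincaré inequality. For fixed parameters, the plateau can be reached in polynomial time from source samples.

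## 1 Introduction

Pretrained diffusion models can be personalized from a handful of images. The SUDA-MoG framework (Anonymous, 2027) explains this by localization: the target changes the law of a small active factor and inherits everything else. Its error bound counts only the parameters of that factor. However, the bound takes the factor as given, and its authors list factor discovery as outside their guarantees.

This leaves most of the puzzle in place, because an $r$-dimensional factor of a $D$-dimensional latent has about $rD$ parameters. Our question is:

*How much of an unknown low-dimensional change can be learned from far fewer than $D$ examples?*

Two sources suggest different answers. For a Gaussian source all directions look alike, and $o(D)$ samples are essentially useless. For a product source, a factor splits into a few large coordinates and a diffuse remainder. The large coordinates can be located from $O(\log D)$ samples, while the remainder behaves like a Gaussian direction. A general source has no preferred coordinates, so one might expect every intermediate sample complexity to occur.

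We show that a Poincaré inequality rules out the intermediate cases. Throughout, the source is whitened, the factor is linear, and the likelihood ratio is a Lipschitz function of the factor, bounded above and away from zero. Constants depend on the Poincaré constant, the rank, these bounds and the accuracy.

- **The source determines where adaptation can localize.** There is a catalogue of polynomially many small subspaces such that every linear factor has a *core* in the catalogue. The part of the factor outside its core is nearly Gaussian and nearly independent of the core (Theorem 5.1).
- **A plateau in the learning curve.** With $O(\log D)$ samples, one learns the target as well as the core alone predicts it. Rotating the remainder produces tasks with nearly the same factor law on which $cD$ samples do no better. On these tasks, every nearly optimal learner must output nearly the localized law (Theorem 5.2 and Corollary 5.3).
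- **Factor discovery without decoupling.** If the source law of the factor has no Gaussian component, the error can be made arbitrarily small with $O(\log D)$ samples, however the factor depends on the other coordinates (Corollary 5.4). For fixed parameters, the learner can be run in polynomial time (Theorem 5.5).

## 2 Related Work

**Few-shot diffusion theory.** Yang et al. (2024) analyze adaptation of an encoder and decoder for data with low-dimensional linear structure. Yu & Yu (2026) quantify the cost of reusing a misaligned latent subspace. Yang & Madrid Padilla (2026) obtain faster rates for structured score offsets. Anonymous (2027) fixes the factorization before calibration. In our setting the source is full-dimensional and the factor is arbitrary and unknown.

**Finding a changed direction.** Reweighting a density along a projection is the basic step of projection pursuit (Friedman et al., 1984). Logarithmic sample sizes are known for changes assumed sparse in a given basis (Liu et al., 2017). Non-Gaussian component analysis and its extensions assume an independent complement (Blanchard et al., 2006; Vempala & Xiao, 2011). We make neither assumption.

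**Gaussian projections.** Most projections of a concentrated isotropic law are nearly Gaussian (Sudakov, 1978; Diaconis & Freedman, 1984; Klartag, 2007). Jiang et al. (2019) allow log-concave random directions, and Hu (2026) studies the optimal averaged rate. These results concern typical directions, whereas few-shot learning depends on the exceptional ones. Statements about specified directions are classical when coordinates are supplied by a product structure (Servedio, 2007) or by symmetry (Klartag, 2009). Theorem 5.1 describes all projections, including those far from Gaussian, without such coordinates.

**Borrowed techniques.** Lemma A.1 combines the generator form of Stein's method (Barbour, 1990) with a spectral-gap estimate in the spirit of Courtade et al. (2019). The reweighting in Appendix A.2 is related to low-entropy measure decompositions (Eldan, 2020). The lower bound uses the information argument of Xu & Raginsky (2017). Random contraction of tensors is taken from Ma et al. (2016). Cumulant tensor bounds also appear in work on the Kannan–Lovász–Simonovits (KLS) conjecture (Bizeul et al., 2026).

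## 3 Preliminaries

We write $\mathcal W_1$ for Wasserstein distance, applied to laws or to random vectors, and $\mathrm{Hel}^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. The projections onto a subspace $V$ and its orthogonal complement are $\Pi_V$ and $\Pi_V^\perp$. The norm $\|\cdot\|_F$ is the Euclidean norm of a matrix or tensor. The vectors $G\in\mathbb R^D$ and $Z\in\mathbb R^r$ are standard Gaussians independent of everything else. The letter $C$ denotes universal constants. We take $D\ge2$ and $0<\varepsilon<1$.

### 3.1 Source Laws

**Assumption 3.1.** The source latent $X\sim P$ has mean zero and covariance $I_D$, and $\operatorname{Var}f(X)\le K\,\mathbb E|\nabla f(X)|^2$ for every $C^1$ function $f$.

Necessarily $K\ge1$. The constant is independent of $D$ for whitened products of Gaussian-mixture factors with bounded dimensions and a compact set of nondegenerate parameters. The same holds, after whitening, for Lipschitz images of such laws with covariance bounded below. By the KLS theorem, $K$ is universally bounded for isotropic log-concave laws (Bizeul et al., 2026).

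We use the following consequence of Assumption 3.1 (Bobkov & Ledoux, 1997):

$$\mathbb E\exp\big((f(X)-\mathbb Ef(X))/\sqrt K\big)\le3\quad\text{for every 1-Lipschitz }f.\tag{1}$$

### 3.2 Target Laws

A *frame* is a matrix $U\in\mathbb R^{D\times r}$ with $U^\top U=I_r$. A *profile* is an $L$-Lipschitz function $h:\mathbb R^r\to[1/B,B]$, where $B,L\ge1$. The target is

$$Q_{U,h}(dx)=\frac{h(U^\top x)}{\mathbb Eh(U^\top X)}\,P(dx).\tag{2}$$

It changes the law of $U^\top X$ and inherits the conditional law of $X$ given $U^\top X$. Subject to the bounds on $h$, this includes the ideal SUDA-MoG model with a linear active block and any nonlinear residual coordinates.

The profile belongs to a finite family $\mathcal H$, such as a parameter grid. A learner knows $P$, receives $n\ge1$ independent target samples, and outputs any law $\widehat Q$. Its loss is $\mathrm{KL}(Q_{U,h}\|\widehat Q)$. For laws with finite second moments, this is half the excess denoising score matching loss integrated over the noise variance (Verdú, 2010).

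## 4 Cores and Localized Adaptation

For a subspace $V$ and a matrix $W\in\mathbb R^{D\times r}$, put

$$e(V,W)=\mathcal W_1\big((\Pi_VX,\,W^\top X),\ (\Pi_VX,\,W^\top G)\big).$$

Isotropy gives

$$|e(V,W)-e(V,W')|\le2\|W-W'\|_F.\tag{3}$$

**Definition 4.1 (Core and catalogue).** A subspace $V$ of dimension at most $r$ is an *$\varepsilon$-core* of a frame $U$ if $e(V,\Pi_V^\perp U)\le\varepsilon$. An *$\varepsilon$-catalogue* is a family of such subspaces containing an $\varepsilon$-core of every frame.

The range of $U$ is trivially a core of $U$, which gives a catalogue of size exponential in $D$. We will need one of polynomial size.

For $A\in\mathbb R^{D\times r}$ with $\|A\|_{\rm op}\le1$, define

$$h_A(x)=\mathbb E\,h\big(A^\top x+(I-A^\top A)^{1/2}Z\big),\qquad Q_{A,h}(dx)=\frac{h_A(x)}{\mathbb Eh_A(X)}P(dx).$$

This agrees with (2) on frames. The *localized law* $Q_{\Pi_VU,h}$ averages out the part of the factor outside $V$. Its likelihood ratio depends only on $\Pi_Vx$. Its error is

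$$\Delta(U,V,h)=\mathrm{KL}(Q_{U,h}\|Q_{\Pi_VU,h}).$$

Given a finite family $\mathcal V$ of subspaces, the *localized learner* maximizes the likelihood of $Q_{A,h}$ over $h\in\mathcal H$ and a net of matrices $A$ whose range lies in a member of $\mathcal V$. Proposition B.2 specifies the net.

## 5 Theoretical Analysis

Assumption 3.1 holds throughout this section.

### 5.1 A Polynomial Catalogue

**Theorem 5.1 (Catalogue of cores).** There is an $\varepsilon$-catalogue $\mathcal V$ with

$$\log|\mathcal V|\le CK^4r^{11}\varepsilon^{-12}\log(KrD/\varepsilon).$$

The proof, in Appendix A, reweights any finite set of frames so that it becomes diffuse outside one subspace. That subspace is then a core for an inverse-polynomial fraction of the set.

### 5.2 The Plateau

Set $\Gamma=(2KrBL/\varepsilon)^{C}$ with $C$ sufficiently large.

**Theorem 5.2 (Localization is sufficient and necessary).** There is a family $\mathcal V$ of at most $D^\Gamma$ subspaces of dimension at most $r$, with a member $V(U)$ assigned to each frame $U$, such that the following hold. Write $Q^\flat=Q_{\Pi_{V(U)}U,h}$ and $\Delta=\Delta(U,V(U),h)$.

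(i) If $n\ge\Gamma\log(D|\mathcal H|)$, then for every $U$ and $h\in\mathcal H$ the localized learner satisfies

$$\mathbb E\,\mathrm{KL}(Q_{U,h}\|\widehat Q)\le\Delta+\varepsilon.$$

(ii) For every $U$ and $h$ there is a random frame $U'$ that always satisfies

$$\mathcal W_1(U'^\top X,U^\top X)\le\varepsilon,\qquad \mathrm{KL}(Q_{U',h}\|Q^\flat)\le\Delta+\varepsilon,$$

where both quantities are computed with $U'$ held fixed. Every learner given $n\le D/\Gamma$ samples from $Q_{U',h}$, even one that knows $U$ and $h$, satisfies

$$\mathbb E\,\mathrm{KL}(Q_{U',h}\|\widehat Q)\ \ge\ \Delta+\mathbb E\,\mathrm{Hel}^2(Q^\flat,\widehat Q)-\varepsilon.\tag{4}$$

In particular, a learner within $\varepsilon$ of the Bayes risk in (ii) has $\mathbb E\,\mathrm{Hel}^2(Q^\flat,\widehat Q)\le3\varepsilon$. Its output is nearly localized, whatever its architecture.

A *task* $(\mu,h)$ specifies the source law $\mu$ of the factor and its reweighting $h$, but not its location. Define

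$$\mathcal U_\eta(\mu)=\{U:\mathcal W_1(U^\top X,\mu)\le\eta\},\qquad R_n(\eta)=\inf_{\widehat Q}\ \sup_{U\in\mathcal U_\eta(\mu)}\mathbb E\,\mathrm{KL}(Q_{U,h}\|\widehat Q).$$

The infimum is over $n$-sample learners that know the task. An empty supremum is zero.

**Corollary 5.3 (Plateau).** For every task, $\eta\ge0$, $n_1\ge\Gamma\log D$ and $1\le n_2\le D/\Gamma$,

$$R_{n_1}(\eta)\le R_{n_2}(\eta+\varepsilon)+\varepsilon.\tag{5}$$

With $n_1\ge\Gamma\log(D|\mathcal H|)$, the localized learner meets this bound without knowing $\mu$, $\eta$ or $h\in\mathcal H$.

Now fix a task and let $D\to\infty$ along sources with bounded $K$. For all $\eta>0$ outside a countable set, $\limsup_D R_{n_D}(\eta)$ has the same value for every sequence with $n_D/\log D\to\infty$ and $n_D/D\to0$.

### 5.3 Factor Discovery

The height of the plateau is controlled by how much Gaussian noise $\mu$ can contain. Let

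$$v_\eta(\mu)=\sup\{\|S\|_{\rm op}:0\preceq S\preceq I,\ \mathcal W_1(\nu*\mathcal N(0,S),\mu)\le\eta\text{ for some law }\nu\}.$$

**Corollary 5.4 (Error from the Gaussian component).** If $n\ge\Gamma\log(D|\mathcal H|)$, the localized learner has risk at most $B^2L^2v_{\eta+\varepsilon}(\mu)+\varepsilon$ for every $U\in\mathcal U_\eta(\mu)$ and $h\in\mathcal H$. Moreover, $v_\eta(\mu)\downarrow v_0(\mu)$ as $\eta\downarrow0$. If $\mu$ has bounded support, then $v_0(\mu)=0$. If $\mu$ is a finite Gaussian mixture with positive weights and covariances $\Sigma_j$, then $v_0(\mu)\le\min_j\|\Sigma_j\|_{\rm op}$.

**Theorem 5.5 (Polynomial time).** Fix $K,r,B,L,\varepsilon$. There is a randomized learner that accesses $P$ only through independent samples and accesses profiles by evaluation. It uses $O(\log(D|\mathcal H|))$ target samples, and $\mathrm{poly}(D,|\mathcal H|)$ source samples, arithmetic operations and eigendecompositions. It outputs a pair $(A,h)$ representing $\widehat Q=Q_{A,h}$. For every task with profile in $\mathcal H$, every $\eta\ge0$ and every $1\le n_2\le D/\Gamma$, its risk on $\mathcal U_\eta(\mu)$ is at most $R_{n_2}(\eta+\varepsilon)+\varepsilon$.

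The implied constant and the polynomial's degree depend on the fixed parameters. Here that dependence comes from compactness and is not explicit.

## 6 Examples

These examples show that the window in (5) is sharp. Take $r=1$ and $h(u)=1+\frac12\sin u$. Let $n^*$ be the least $n$ with $R_n(\eta)\le\varepsilon$, where $\varepsilon$ is a sufficiently small constant and $\eta>0$ is a sufficiently small constant depending on $\varepsilon$.

**Proposition 6.1.** For large $D$:

(a) If $P$ is uniform on $[-\sqrt3,\sqrt3]^D$ and $\mu$ is uniform on $[-\sqrt3,\sqrt3]$, then $n^*=\Theta(\log D)$.

(b) If $P$ and $\mu$ are standard Gaussian, then $n^*=\Theta(D)$.

(c) Let $P$ be the product of the uniform law on $\{\pm\sqrt m\,e_j:j\le m\}\subset\mathbb R^m$ and a standard Gaussian on $\mathbb R^{D-m}$. Let $\mu$ be uniform on $\{\pm1\}$. Then $n^*=\Theta(m)$ for all large $m\le D$.

The source in (c) is isotropic but satisfies no Poincaré inequality. Without that hypothesis, every intermediate sample complexity occurs.

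## 7 Conclusion

Under a Poincaré inequality, a bounded Lipschitz reweighting along a linear factor splits into two parts. One lies in a subspace from a polynomial catalogue and costs logarithmically many samples. The other is carried by a nearly Gaussian remainder and, in the worst case, costs linearly many. In this model, localization follows from the source law and the sample budget, with no decoupling assumption.

**Limitations.** The exponents are large, so the results give no useful numbers at current latent dimensions. Real latents may have large Poincaré constants. The factor must be linear, and the bounds on $h$ exclude unclipped Gaussian mean shifts. Side information about the location of the factor, such as a text prompt, is outside the lower bound. We do not analyze the dynamics of gradient fine-tuning.

**Future work.** It remains to find the optimal catalogue exponent and to attain it efficiently. Another question is whether some class of nonlinear factors has a similar plateau.

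## A Construction of the Catalogue

We use the Donsker–Varadhan inequality in the following form. If $\xi'$ is a copy of $\xi$ independent of $\omega$, then

$$\mathbb EF(\omega,\xi)\le I(\omega;\xi)+\log\mathbb Ee^{F(\omega,\xi')}.\tag{6}$$

When $W$ is random, distances such as $e(V,W)$ are computed with $W$ held fixed. We will choose a nearly optimal test function $\varphi_W$ for each $W$. The functionals being maximized are equicontinuous in $W$ on a compact set, so this choice can be made measurable and finitely valued. We let its error tend to zero without further comment.

### A.1 Diffuse Remainders

Let $\zeta(W)$ be the supremum of $\mathbb E\varphi(W^\top X)-\mathbb E\varphi(W^\top G)$ over $\varphi\in C^3(\mathbb R^r)$ with $\sup\|\nabla^3\varphi\|_F\le1$.

**Lemma A.1.** Let $W,W'$ be i.i.d. random $D\times r$ matrices of operator norm at most one. If $\Pr(\|W^\top W'\|_{\rm op}>\delta\mid W')\le p$ almost surely, then

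$$\mathbb E\zeta(W)\le K\sqrt{r(r\delta+pD)/2}.$$

*Proof.* For a $C^2$ function $g$ with bounded Hessian, put $\tilde g(x)=g(x)-\langle\mathbb E\nabla g(X),x\rangle$. Isotropy and two applications of the Poincaré inequality give, in any orthonormal basis,

$$|\mathbb E[X_ag(X)-\partial_ag(X)]|=|\operatorname{Cov}(X_a,\tilde g(X))|\le K\big(\mathbb E\|\nabla^2g(X)\|_F^2\big)^{1/2}.\tag{7}$$

Set $f(x)=\mathbb E_W\varphi_W(W^\top x)$. We must bound $\mathbb Ef(X)-\mathbb Ef(G)$. Let $\rho=\mathbb EWW^\top$, so that $\operatorname{tr}\rho\le r$. Work in an eigenbasis of $\rho$, with eigenvalues $\lambda_a$. Define

$$f_t(x)=\mathbb Ef\big(e^{-t\rho}x+(I-e^{-2t\rho})^{1/2}G\big),\qquad u(t)=\mathbb Ef_t(X).$$

Since $f$ is constant along $\ker\rho$, we have $u(\infty)=\mathbb Ef(G)$. The Ornstein–Uhlenbeck equation is $\partial_tf_t=\sum_a\lambda_a(\partial_a^2-x_a\partial_a)f_t$. All terms have polynomial growth, so (1) permits differentiation under the expectation. Apply (7) to $g=\partial_af_t$, and then use Cauchy–Schwarz:

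$$|u'(t)|\le K\big(\operatorname{tr}\rho^2e^{-t\rho}\big)^{1/2}\Big(\sum_ae^{t\lambda_a}\mathbb E\|\nabla^2\partial_af_t(X)\|_F^2\Big)^{1/2}.\tag{8}$$

Write $J_t=e^{-t\rho/2}$. The tensor $\nabla^3f_t(x)$ is an average of tensors $(J_t^2)^{\otimes3}\nabla^3f(z)$. Since $J_t$ is a contraction, the sum in (8) is at most $\sup_z\|(J_t\otimes J_t\otimes I)\nabla^3f(z)\|_F^2$.

Put $M_t=W^\top e^{-t\rho}W'$ and $\Phi_W=\nabla^3\varphi_W(W^\top z)$. For each $z$, this squared norm equals

$$\mathbb E\langle\Phi_W,(M_t\otimes M_t\otimes M_0)\Phi_{W'}\rangle\le\mathbb E\big[\|M_t\|_F^2\|M_0\|_{\rm op}\big].$$

We have $\mathbb E\|M_t\|_F^2=\operatorname{tr}\rho^2e^{-2t\rho}$. On the event $\|M_0\|_{\rm op}>\delta$, use $\|M_0\|_{\rm op}\le1$ and $\|M_t\|_F\le\|e^{-t\rho}W'\|_F$, and condition on $W'$. The sum in (8) is therefore at most

$$\delta\operatorname{tr}\rho^2e^{-2t\rho}+p\operatorname{tr}\rho e^{-2t\rho}.$$

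Its integral over $t\ge0$ is at most $(r\delta+pD)/2$. Also, $\int_0^\infty\operatorname{tr}\rho^2e^{-t\rho}\,dt\le r$. Integrating (8) and applying Cauchy–Schwarz proves the lemma. □

Call a random matrix $W$ *$\beta$-diffuse* if $\|W\|_{\rm op}\le1$ and $\mathbb Ee^{\langle W,M\rangle}\le e^{\beta\|M\|_F^2/2}$ for all $M$. Set

$$\delta=\Big(\frac{\varepsilon^3}{384Kr^2}\Big)^2,\qquad\beta(\varepsilon)=\frac{\delta^2}{2r^2\log(2r^2D/\delta)}.$$

**Lemma A.2.** If $W$ is $\beta(\varepsilon)$-diffuse, then $\mathbb E\,e(V,W)\le\varepsilon$ for every fixed $V$ of dimension at most $r$.

*Proof.* Write $\beta=\beta(\varepsilon)$, $Y=\Pi_VX$ and $\sigma=\varepsilon/(8\sqrt r)$. Let $X'$ be an independent copy of $X$. Then

$$e(V,W)\le\mathcal W_1(W^\top X,W^\top G)+\mathcal W_1\big((Y,W^\top X),(Y,W^\top X')\big).$$

*(i) Gaussian approximation.* Given an independent copy $W'$, each entry of $W^\top W'$ is sub-Gaussian with variance proxy $\beta$. Thus Lemma A.1 applies with $p=2r^2e^{-\delta^2/(2r^2\beta)}=\delta/D$. It gives $\mathbb E\zeta(W)\le Kr\sqrt\delta$.

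For a 1-Lipschitz $\varphi$, let $\varphi_\sigma(w)=\mathbb E\varphi(w+\sigma Z)$. Then $|\varphi_\sigma-\varphi|\le\sigma\sqrt r$ and

$$\nabla^2\partial_j\varphi_\sigma(w)=\sigma^{-2}\,\mathbb E[\partial_j\varphi(w+\sigma Z)(ZZ^\top-I)].$$

Since $\mathbb E\langle M,ZZ^\top-I\rangle^2\le2\|M\|_F^2$, we get $\|\nabla^3\varphi_\sigma\|_F\le\sqrt2/\sigma^2$. The first distance thus has mean at most $2\sigma\sqrt r+\sqrt2Kr\sqrt\delta/\sigma^2$.

*(ii) Independence.* Choose 1-Lipschitz test functions $\varphi_W$ for the second distance. Put

$$F(y,x)=\mathbb E_W\varphi_W(y,W^\top x)-\mathbb E_{W,X'}\varphi_W(y,W^\top X').$$

We must bound $\mathbb EF(Y,X)$. The function $F$ is 2-Lipschitz in $y$. It is $\sqrt{r\beta}$-Lipschitz in $x$, because diffuseness gives $\mathbb E|W^\top x|^2\le r\beta|x|^2$.

Let $Y_\sigma=Y+\sigma\Pi_VG$. Then $I(Y_\sigma;X)\le r/(2\sigma^2)$. Apply (6) to $F/\sqrt{Kr\beta}$, using (1) for each fixed $y$:

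$$\mathbb EF(Y,X)\le2\sigma\sqrt r+\sqrt{Kr\beta}\Big(\frac r{2\sigma^2}+\log3\Big)\le2\sigma\sqrt r+\frac{1.2\,Kr\sqrt\delta}{\sigma^2}.$$

The last step uses $\beta\le\delta^2/(2r^2)$. The two bounds sum to at most $4\sigma\sqrt r+3Kr\sqrt\delta/\sigma^2=\varepsilon$. □

### A.2 Proof of Theorem 5.1

Let $\beta=\beta(\varepsilon/4)$, and let $\mathcal S$ be any nonempty finite set of frames. Choose a global maximizer $A_*\in\mathbb R^{D\times r}$ of

$$\Psi(A)=\sum_{U\in\mathcal S}e^{-\|U-A\|_F^2/(2\beta)}.$$

Define a probability on $\mathcal S$ by $\pi(U)=e^{-\|U-A_*\|_F^2/(2\beta)}/\Psi(A_*)$. Maximality has two consequences. First, $\Psi(A_*)\ge\Psi(0)$, so $\pi(U)\le e^{r/(2\beta)}/|\mathcal S|$. Second, for every $M$,

$$\mathbb E_\pi e^{\langle U-A_*,M\rangle-\beta\|M\|_F^2/2}=\frac{\Psi(A_*+\beta M)}{\Psi(A_*)}\le1.$$

Let $V$ be the range of $A_*$. Then $\Pi_V^\perp U=\Pi_V^\perp(U-A_*)$ is $\beta$-diffuse under $\pi$. By Lemma A.2 and Markov's inequality, $V$ is an $\varepsilon/2$-core with $\pi$-probability at least $1/2$. It is therefore an $\varepsilon/2$-core for at least a fraction $\frac12e^{-r/(2\beta)}$ of $\mathcal S$.

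Start with an $\varepsilon/4$-net of the frames in Frobenius norm, of size at most $(9\sqrt r/\varepsilon)^{rD}$. Record $V$, delete the frames for which it is an $\varepsilon/2$-core, and repeat. The net is exhausted after at most

$$1+2e^{r/(2\beta)}\,rD\log(9\sqrt r/\varepsilon)$$

rounds. By (3), the recorded subspaces form an $\varepsilon$-catalogue. Substituting $\beta$ gives the stated size. □

## B Risk Analysis

In this appendix, $\kappa$ denotes a quantity of the form $(2BL)^C$ that may change from line to line. Put $z_A=\mathbb Eh_A(X)$ and $q_A=h_A/z_A$, so that $B^{-2}\le q_A\le B^2$.

### B.1 Upper Bound

The next two statements use only isotropy.

**Lemma B.1.** Let $A=\Pi_VU$ and $W=\Pi_V^\perp U$. There is a number $\Delta^\circ(A,h)$, depending on $U$ only through $A$, such that

$$|z_U-z_A|+|\Delta(U,V,h)-\Delta^\circ(A,h)|\le\kappa\,e(V,W),\qquad\Delta^\circ(A,h)\le B^2L^2\|W\|_{\rm op}^2.$$

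In particular, $\Delta(U,V,h)\le\kappa\|W\|_F$.

*Proof.* Since $W^\top W=I-A^\top A$, we have $h_A(y)=\mathbb Eh(A^\top y+W^\top G)$. The functions

$$a(y,w)=h(A^\top y+w),\qquad\ell(y,w)=a(y,w)\log\frac{a(y,w)}{h_A(y)}$$

are bounded by $\kappa$ and $\kappa$-Lipschitz. Moreover,

$$\Delta(U,V,h)=z_U^{-1}\,\mathbb E\ell(\Pi_VX,W^\top X)+\log(z_A/z_U).$$

Define $\Delta^\circ=z_A^{-1}\mathbb E\ell(\Pi_VX,W^\top G)$. Testing $e(V,W)$ against $a$ and $\ell$ gives the first inequality. For the second, $\log t\le t-1$ and the Gaussian Poincaré inequality give

$$\Delta^\circ\le\mathbb E\,\frac{\operatorname{Var}_G\,a(\Pi_VX,W^\top G)}{z_Ah_A(X)}\le B^2L^2\|W\|_{\rm op}^2.$$

The last claim follows from (3) and $e(V,0)=0$. □

**Proposition B.2.** Let $\mathcal V$ be any finite family of subspaces of dimension at most $r$. If

$$n\ge\kappa\varepsilon^{-2}\big(\log(|\mathcal V||\mathcal H|)+r^2\log(\kappa r/\varepsilon)\big),$$

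then the localized learner has risk at most $\min_{V\in\mathcal V}\Delta(U,V,h)+\varepsilon$ for every $U$ and $h\in\mathcal H$.

*Proof.* For each $V$, take a Frobenius $\gamma$-net of the contractions with range in $V$, of size at most $(3\sqrt r/\gamma)^{r^2}$. Suppose $\|A-A'\|_F\le\gamma$. The Powers–Størmer inequality bounds $\|S^{1/2}-S'^{1/2}\|_F^2$ by the trace norm of $S-S'$ for positive semidefinite $S,S'$. Hence

$$\|h_A-h_{A'}\|_{L^1(P)}\le L\big(\gamma+(2\sqrt r\gamma)^{1/2}\big).$$

Replacing $A$ by $A'$ changes $\mathrm{KL}(Q_{U,h}\|Q_{A,h})$ by at most $\kappa$ times this quantity. With $\gamma=\varepsilon^2/(\kappa r)$, the change is at most $\varepsilon/2$.

Let $N$ be the number of candidates. Their log-densities lie in $[-2\log B,2\log B]$. By Hoeffding's maximal inequality, the expected largest deviation of an average log-likelihood from its mean is at most $2\log B\sqrt{2\log(2N)/n}$. The maximizer loses at most twice this amount against the best candidate. That loss is at most $\varepsilon/2$. □

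### B.2 Lower Bound

We use concentration for a Haar rotation $O\in SO(d)$, $d\ge3$ (Meckes, 2019, Chapter 5). If $F$ is $\Lambda$-Lipschitz in Frobenius norm, then

$$\mathbb Ee^{\lambda(F(O)-\mathbb EF(O))}\le e^{C\lambda^2\Lambda^2/d}\quad\text{for all }\lambda\in\mathbb R.\tag{9}$$

**Proposition B.3.** Let $0<\alpha\le1/2$, let $V$ be an $\alpha$-core of $U$, and suppose $D\ge(2Kr/\alpha)^C$. Write $A=\Pi_VU$ and $\Delta=\Delta(U,V,h)$. There is a random frame $U'$ that always satisfies

$$\Pi_VU'=A,\qquad\mathcal W_1(U'^\top X,U^\top X)\le3\alpha,\qquad|\Delta(U',V,h)-\Delta|\le\kappa\alpha,\tag{10}$$

and for which every $n$-sample learner obeys

$$\mathbb E\,\mathrm{KL}(Q_{U',h}\|\widehat Q)\ge\Delta+\mathbb E\,\mathrm{Hel}^2(Q_{A,h},\widehat Q)-\kappa\alpha-\kappa\sqrt{(n+Kr)/D}.$$

*Proof.* *(i) The random frame.* Let $W=U-A$ and $d=\dim V^\perp\ge D/2$. Let $O$ fix $V$ pointwise and act on $V^\perp$ as a Haar rotation. Set $U'=OU=A+OW$.

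By (9), $OW$ is $C/D$-diffuse. The condition on $D$ ensures $C/D\le\beta(\alpha^2)$. By Lemma A.2, the event $\mathcal E=\{e(V,OW)\le\alpha\}$ has probability at least $1-\alpha\ge1/2$.

The pairs $(\Pi_VX,W^\top G)$ and $(\Pi_VX,(OW)^\top G)$ have the same law, and $(y,w)\mapsto A^\top y+w$ is $\sqrt2$-Lipschitz. Together with Lemma B.1, this proves (10) on $\mathcal E$. We condition on $\mathcal E$ at the end. Until then, $O$ is Haar.

*(ii) A fixed function does not detect the rotation.* For $\|g\|_{L^2(P)}\le B$, put

$$F_g(O)=\mathbb E_X\big[g(X)\big(h(U'^\top X)-h_A(X)\big)\big].$$

Cauchy–Schwarz and isotropy show that $F_g$ is $BL$-Lipschitz.

To bound its mean, let $\theta$ be uniform on the unit sphere of $V^\perp$. For fixed $x$, the vector $W^\top O^\top x$ has the law of $|\Pi_V^\perp x|\,W^\top\theta$. Similarly, $W^\top G$ has the law of $|\Pi_V^\perp G|\,W^\top\theta$, with the two factors independent. Since $\mathbb E|W^\top\theta|^2\le r/d$,

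$$|\mathbb E_Oh(U'^\top x)-h_A(x)|\le L\sqrt{r/d}\ \mathbb E_G\big||\Pi_V^\perp x|-|\Pi_V^\perp G|\big|.$$

The Poincaré inequality gives

$$\mathbb E\big(|\Pi_V^\perp X|-\sqrt d\big)^2\le\operatorname{Var}(|\Pi_V^\perp X|^2)/d\le4K,$$

and the same bound holds for $G$. Therefore $|\mathbb E_OF_g|\le\kappa\sqrt{Kr/D}$.

*(iii) A learned function does not detect it either.* Let $\hat q$ be the density of the part of $\widehat Q$ that is absolutely continuous with respect to $P$. Put $\hat g=(\hat q/q_A)^{1/2}$, so that $\|\hat g\|_{L^2(P)}\le B$. Let $\omega$ comprise the data and the learner's randomness. Then

$$I(\omega;O)\le n\,\mathbb E\,\mathrm{KL}(Q_{U',h}\|P)\le2n\log B.$$

For each fixed $g$, (9) gives $\mathbb Ee^{\lambda|F_g-\mathbb EF_g|}\le2e^{C\lambda^2B^2L^2/D}$. Apply (6), optimize over $\lambda>0$, and add the mean from step (ii):

$$\mathbb E|F_{\hat g}(O)|\le\kappa\sqrt{(n+Kr)/D}.\tag{11}$$

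Conditioning on $\mathcal E$ at most doubles this bound.

*(iv) Conversion to risk.* Write $Q'=Q_{U',h}$ and $Q^\flat=Q_{A,h}$. We have $\mathrm{Hel}^2(Q^\flat,\widehat Q)=2-2\mathbb E_{Q^\flat}\hat g$. Using $\log\hat g\le\hat g-1$,

$$\begin{aligned}\mathrm{KL}(Q'\|\widehat Q)&=\Delta(U',V,h)-2\mathbb E_{Q'}\log\hat g\\&\ge\Delta(U',V,h)+\mathrm{Hel}^2(Q^\flat,\widehat Q)-2\big(\mathbb E_{Q'}\hat g-\mathbb E_{Q^\flat}\hat g\big).\end{aligned}$$

The difference in parentheses equals

$$F_{\hat g}(O)/z_{U'}+(z_{U'}^{-1}-z_A^{-1})\,\mathbb E_P[\hat gh_A].$$

On $\mathcal E$, Lemma B.1 bounds this by $\kappa(|F_{\hat g}(O)|+\alpha)$. Take expectations given $\mathcal E$, and use (10) and (11). □

### B.3 Proofs of the Statistical Results

*Proof of Theorem 5.2.* Take $\alpha=\varepsilon/\kappa$ with $\kappa$ sufficiently large. Let $\mathcal V$ be the $\alpha$-catalogue of Theorem 5.1, and let $V(U)$ be an $\alpha$-core of $U$ in it. Proposition B.2 gives (i). If $1\le n\le D/\Gamma$, then $D\ge\Gamma$. Proposition B.3 therefore applies, and its error terms sum to at most $\varepsilon$. This gives (ii). □

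*Proof of Corollary 5.3.* Apply Theorem 5.2 with $\varepsilon/2$, which only changes the universal constant in $\Gamma$. If $U\in\mathcal U_\eta(\mu)$, its random frame $U'$ lies in $\mathcal U_{\eta+\varepsilon}(\mu)$. Hence (4) gives $\Delta\le R_{n_2}(\eta+\varepsilon)+\varepsilon/2$. Part (i) gives the bound for the localized learner, and taking $\mathcal H=\{h\}$ gives (5).

For the last assertion, let $R^*(\eta)=\limsup_DR_{\lceil\sqrt D\rceil}(\eta)$. Apply (5) in both directions. For $0<\varepsilon<\min(\eta,1)$,

$$R^*(\eta-\varepsilon)-\varepsilon\le\limsup_DR_{n_D}(\eta)\le R^*(\eta+\varepsilon)+\varepsilon.$$

The function $R^*$ is monotone, so it is continuous outside a countable set. □

*Proof of Corollary 5.4.* Use the same catalogue, with $A=\Pi_{V(U)}U$ and $W=U-A$. The law of $A^\top X+W^\top G$ is within $\eta+\sqrt2\alpha\le\eta+\varepsilon$ of $\mu$. Thus $\|W\|_{\rm op}^2\le v_{\eta+\varepsilon}(\mu)$. Lemma B.1 and Proposition B.2 give the risk bound.

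If $\nu_k*\mathcal N(0,S_k)\to\mu$ with $S_k\preceq I$, then the laws $\nu_k$ are tight. A subsequence of $(\nu_k,S_k)$ converges to a factorization $\mu=\nu*\mathcal N(0,S)$. This proves $v_\eta\downarrow v_0$. Bounded support forces $S=0$.

For a Gaussian mixture, let $\xi$ be a top unit eigenvector of $S$, and let $s=\min_j\xi^\top\Sigma_j\xi$. The characteristic function satisfies $|\hat\mu(t\xi)|\le e^{-t^2\|S\|_{\rm op}/2}$. On the other hand, $e^{t^2s/2}\hat\mu(t\xi)$ is a nonzero finite sum of terms $w_je^{itm_j}$, plus $o(1)$. Such a sum has positive mean square, so it does not tend to zero. Hence $\|S\|_{\rm op}\le s$. □

*Proof of Proposition 6.1.* For the upper bounds, (a) follows from Corollary 5.4. In (b), apply Proposition B.2 to the lines through a fine net of the sphere, and use the last claim of Lemma B.1.

In (c), write $U=(u_1,u_2)\in\mathbb R^m\times\mathbb R^{D-m}$. Membership in $\mathcal U_\eta(\mu)$ implies $\mathbb E\operatorname{dist}(U^\top X,\{\pm1\})\le\eta$. If $u_2\neq0$, the density of $U^\top X$ is at most $1/|u_2|$, which forces $|u_2|\le C\eta$. The lines through an $\eta$-net of the sphere in $\mathbb R^m$ therefore suffice.

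For the lower bound in (b), $V=\{0\}$ is a core with zero error. Proposition B.3 applies with $\Delta=\mathrm{KL}(Q_{U,h}\|P)$, a positive constant.

For (a), use the $D$ coordinate directions. For (c), use $(s/\sqrt m,0)$ for $e^{\Omega(m)}$ sign vectors $s$ at pairwise Hamming distance at least $m/4$. In both cases, the targets are separated by a constant in total variation and have bounded divergence from $P$. The inequalities of Fano and Pinsker give constant risk for $n\le c\log D$ and $n\le cm$, respectively. □

## C A Polynomial-Time Construction

Here $c$ denotes constants depending only on $K,r,\alpha$. Let $T_m$ be the symmetric cumulant tensor of $X$ of order $m$.

**Lemma C.1.** For every unit vector $w$ and every $k\ge1$, $\|T_{k+1}(w,\cdot,\dots,\cdot)\|_F\le K^{k/2}k!$.

*Proof.* For a symmetric tensor $S$ of order $k$, define the Appell polynomial

$$p_S(x)=\Big\langle S,\ \nabla_z^k\frac{e^{\langle z,x\rangle}}{\mathbb Ee^{\langle z,X\rangle}}\Big|_{z=0}\Big\rangle.$$

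For $k\ge1$, we have $\mathbb Ep_S(X)=0$ and $\partial_ap_S=k\,p_{S(e_a,\cdot)}$. Induction with the Poincaré inequality gives $\mathbb Ep_S(X)^2\le K^k(k!)^2\|S\|_F^2$. Differentiating $\nabla\log\mathbb Ee^{\langle z,X\rangle}$ gives $T_{k+1}(w,S)=\mathbb E[\langle w,X\rangle p_S(X)]$. Now apply Cauchy–Schwarz. □

**Lemma C.2.** There are $m_0\ge3$ and $\delta\in(0,1)$, depending only on $K,r,\alpha$, with the following property. Let $\dim V\le r$, $\|W\|_{\rm op}\le1$ and $\Pi_VW=0$. Suppose that

$$|T_m(w,v_1,\dots,v_{m-1})|\le7\delta\tag{12}$$

for all $3\le m\le m_0$, all columns $w$ of $W$, and all unit vectors $v_i$. Then $e(V,W)\le\alpha/2$.

*Proof.* Otherwise there are counterexamples, in arbitrary dimensions, with $m_0\to\infty$ and $\delta\to0$. Identify each $V$ with a subspace of $\mathbb R^r$. By (1), the pairs $(\Pi_VX,W^\top X)\in\mathbb R^{2r}$ have uniform exponential tails. A subsequence converges, in $\mathcal W_1$ and in all moments, to a pair $(Y,Y')$ with exponential tails.

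The two limiting blocks are uncorrelated. Every cumulant of order at least three involving $Y'$ vanishes. Cumulants determine the law, so $Y'$ is Gaussian and independent of $Y$. The pairs $(\Pi_VX,W^\top G)$ then converge in $\mathcal W_1$ to the same limit, a contradiction. □

**Proposition C.3.** For $0<\alpha<1$, an $\alpha$-catalogue of size $D^c$ can be computed, with probability at least $1-\alpha$, from $D^c$ source samples in $D^c$ operations.

*Proof.* *(i) Cumulants.* Take $m_0,\delta$ from Lemma C.2. Each cumulant entry is a fixed polynomial in moments, and (1) bounds the variances of the corresponding monomials. By Chebyshev's inequality, $D^c$ samples give symmetric empirical cumulants with $\|\widehat T_m-T_m\|_F\le\delta$ for all $m\le m_0$, with probability at least $1-\alpha/2$. On this event, $\|\widehat T_m(w,\cdot)\|_F\le b:=1+K^{m_0/2}m_0!$ for all unit $w$.

*(ii) Random contractions.* Set $s=b\sqrt{2\log(4D)}$ and $t=(b+s)/\delta$. For each $3\le m\le m_0$, repeatedly draw a standard Gaussian tensor $\Xi$ of order $m-2$ and form the symmetric matrix $M=\widehat T_m(\cdot,\cdot,\Xi)/t$.

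Fix a tensor product $\tau$ of $m-2$ unit vectors. Write $\Xi=\xi\tau+\Xi'$, where $\xi\sim\mathcal N(0,1)$ is independent of $\Xi'$. The Gaussian matrix $N=\widehat T_m(\cdot,\cdot,\Xi')$ satisfies $\mathbb EN^2\preceq b^2I$. The tail bound for matrix Gaussian series (Tropp, 2012) gives

$$\Pr(\|N\|_{\rm op}>s)\le2De^{-s^2/(2b^2)}=1/2.$$

Also, $\Pr(t\le\xi\le t+1)\ge D^{-c}$. Thus $\|M-\widehat T_m(\cdot,\cdot,\tau)\|_{\rm op}\le\delta$ with probability at least $D^{-c}$.

Take a union bound over products of vectors from a $\delta/(bm_0)$-net of the sphere. There are at most $e^{cD}$ of them. After $D^c$ draws, with probability at least $1-\alpha/2$, every $m$ and $\tau$ have a drawn matrix with

$$\|M-\widehat T_m(\cdot,\cdot,\tau)\|_{\rm op}\le2\delta.\tag{13}$$

*(iii) A dictionary.* Let $\mathcal D$ consist of an orthonormal eigenbasis of each drawn matrix, and put $\delta'=\delta^2/(3b^2)$. Suppose $|w|\le1$ and $|\langle w,a\rangle|\le\delta'$ for all $a\in\mathcal D$.

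Since $\|\widehat T_m(\cdot,\cdot,\tau)\|_F\le b$, Weyl's inequality shows that the matrix in (13) has at most $b^2/\delta^2$ eigenvalues of modulus above $3\delta$. Its norm is at most $3b$. Hence

$$|Mw|\le3\delta+3b\cdot(b/\delta)\,\delta'=4\delta.$$

Adding the errors from (13) and step (i) shows that $w$ satisfies (12).

*(iv) The catalogue.* For every span $E$ of at most $r/\delta'^2$ vectors of $\mathcal D$, take an $\alpha/4$-net of the matrices with range in $E$ and Frobenius norm at most $\sqrt r$. Output the ranges of all these matrices. There are at most $D^c$ of them.

To verify the catalogue property, fix $U$ and start with $E=\{0\}$. While some $a\in\mathcal D$ has $|U^\top\Pi_E^\perp a|>\delta'$, add $a$ to $E$. Each step decreases $\|\Pi_E^\perp U\|_F^2\le r$ by at least $\delta'^2$. The process therefore ends at one of the listed spans, and the columns of $W=\Pi_E^\perp U$ satisfy (12).

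Let $V\subseteq E$ be the range of a net point within $\alpha/4$ of $\Pi_EU$. Lemma C.2 gives $e(V,W)\le\alpha/2$. Moreover,

$$\|\Pi_V^\perp U-W\|_F=\|\Pi_V^\perp\Pi_EU\|_F\le\alpha/4.$$

By (3), $V$ is an $\alpha$-core of $U$. □

*Proof of Theorem 5.5.* Run Proposition C.3 with $\alpha=\varepsilon/\kappa$. Then run the learner of Proposition B.2 with accuracy $\varepsilon/4$. It has $\mathrm{poly}(D)\,|\mathcal H|$ candidates and needs $O(\log(D|\mathcal H|))$ target samples.

The values $h_A(x_i)$ and $z_A$ are expectations of variables in $[1/B,B]$. Polynomially many fresh source and Gaussian samples therefore estimate all average log-likelihoods to within $\varepsilon/8$, with probability at least $1-\alpha$. This adds at most $\varepsilon/4$ to the risk. The loss never exceeds $4\log B$, so the failure events add at most $\varepsilon/4$ in total.

Finally, let $V$ be any $\alpha$-core of $U\in\mathcal U_\eta(\mu)$. Proposition B.3 gives $\Delta(U,V,h)\le R_{n_2}(\eta+\varepsilon)+\varepsilon/4$. Summing the four errors proves the theorem. □
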